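# Heterogeneity in Distributed Support Vector Machines: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, elementary proof of the main result of Kavian, Chor, Sefidgaran and Zaidi on distributed Support Vector Machines (D-SVM). Each of $K$ clients trains a linear classifier on $n$ samples from its own distribution, and a server averages the classifiers. Their theorem bounds the expected margin generalization error by the spread of each client's data, with only a logarithmic dependence on its location. First, we use the perceptron rule to replace one client's model by a short sum of data points and a rounded scalar. Then, we count the possible replacements. This proves the theorem with an explicit constant and one logarithmic factor fewer, using no random projection and no information measure. The same argument covers data with unbounded support. Finally, we give a Jensen–Shannon version of the bound and, by a separate Gaussian comparison, a version without logarithms.

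## I. Introduction

When locally trained models are averaged, a training sample affects only one term of the average. Sefidgaran, Chor and Zaidi [2] used this fact to obtain generalization bounds for D-SVM that decrease with the number of clients. Kavian, Chor, Sefidgaran and Zaidi [1] then allowed the clients to have different distributions. Their main result [1, Theorem 8] charges each client for the radius of its own data cloud, and only logarithmically for the distance from that cloud to the origin. Dividing a population into tight, dissimilar groups therefore improves the bound. This is the theoretical basis for their finding that heterogeneity can help generalization.

The proof in [1] has several layers. A conditional mutual information (CMI) bound is first extended to a lossy, rate-distortion form. Each local model is then projected by a Gaussian matrix and perturbed by uniform noise on a ball. Three tail estimates from [2], [3] control the distortion, and a differential entropy computation controls the rate. We consider the following question:

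> *Can the D-SVM bound be obtained just by counting the error patterns that one client can produce?*

### A. Main contributions

- We prove [1, Theorem 8] by such a count (Theorem 1 and Corollary 1). The complete proof is in Appendices A–C. Its tools are the expansion of a squared norm, Jensen's inequality, and $\cosh\lambda\le e^{\lambda^2/2}$.
- We deduce the bound for unbounded data [1, Theorem 10] from the same theorem (Corollary 2).
- We add two refinements, which the main proof does not use. Theorem 2 is a Jensen–Shannon bound. Theorem 3 removes all logarithms and requires only second moments.

### B. Relation to prior art

The closest works are [1] and [2]. From [2] we keep the idea of compressing one local model while the others are held fixed. From [1] we keep the half-margin surrogate loss and the idea of centering the data and quantizing the resulting offset separately. We replace the rest of the argument. The quantizer of [1] must be accurate, with high probability, on the client's whole distribution. Ours need only be accurate on $n$ given points, and this can be done deterministically.

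The tools we use for this are classical. Lemma 1 is Novikoff's perceptron argument [4]. Its use for covering linear classes is due to Zhang [5], and Graepel, Herbrich and Williamson [6] used it for sample compression. The bound (7) on a finite maximum is Massart's lemma [7]. We reprove both. Our symmetrization is the supersample construction of Steinke and Zakynthinou [8], with one point of each pair evaluated, as in Wang and Mao [9]. The link between single-loss information and the binary Jensen–Shannon divergence, used for Theorem 2, appears in Dong et al. [10]. Our contribution is to show that these tools suffice for the results of [1].

We know of no earlier proof of [1, Theorem 8] besides the original. Filatrella, Thobaben and Skoglund [11] recover the lossless CMI bound [1, Theorem 1], but do not derive the D-SVM bound. Applying the usual Rademacher contraction argument [12] directly to one client gives a term linear in the distance to the origin, so it misses the logarithmic dependence. Theorem 3 modifies that argument to handle the offset.

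### C. Notation

Logarithms are natural and norms are Euclidean. We write $[n]=\{1,\dots,n\}$ and, as in [1], $[a,b]^+=\max(a,b)$. The indicator function is $\mathbf 1\{\cdot\}$. Entropy $H$ and mutual information $I$ appear only in Appendix E.

## II. System model and preliminaries

Client $k\in[K]$ draws a dataset $S_k$ of $n$ independent samples $Z_{k,i}=(X_{k,i},Y_{k,i})$ from a distribution $\mu_k$ on $\mathbb R^d\times\{-1,+1\}$. It runs an arbitrary, possibly randomized, algorithm that returns $W_k\in\mathbb R^d$ with $\|W_k\|\le1$. The pairs $(S_k,W_k)$ are independent across clients. The server outputs $\overline W=\frac1K\sum_kW_k$.

Let $\ell_\theta((x,y),w)=\mathbf 1\{y\langle w,x\rangle<\theta\}$, and fix a margin $\theta>0$. The expected population risk and empirical margin risk at client $k$ are
$$
L_k=\mathbb E\,\ell_0(Z,\overline W),\qquad \hat L_k=\frac1n\sum_{i=1}^n\mathbb E\,\ell_\theta(Z_{k,i},\overline W),
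$$
where $Z\sim\mu_k$ is independent of $\overline W$. Let $L$ and $\hat L$ be their averages over $k$. The expected margin generalization error is
$$
\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]=L-\hat L .
$$

**The $r$-th setup of [1].** Fix distributions $\nu_1,\dots,\nu_M$, points $a_1,\dots,a_M\in\mathbb R^d$ and $\rho>0$, with $\|X-a_m\|\le\rho$ almost surely under $\nu_m$. For $r\in[M]$, let $c_k=(k\bmod(M-r+1))+1$ and $\mathcal M_k=\{c_k,\dots,c_k+r-1\}$. Client $k$ has the mixture distribution $\mu_k=\sum_{m\in\mathcal M_k}\alpha_{k,m}\nu_m$, so a smaller $r$ means more heterogeneity. We do not need the balancing conditions that [1] places on the weights. Define
$$
b_k^{(r)}=\sum_{m\in\mathcal M_k}\alpha_{k,m}a_m,\qquad D_{k,r}=\max_{m,m'\in\mathcal M_k}\|a_m-a_{m'}\|,\qquad \rho_k^{(r)}=\rho+D_{k,r},
$$
and
$$
\Gamma_k=\Big(\frac{\rho_k^{(r)}}{K\theta}\Big)^2\log(nK)\,\log\Big[3,\frac{K\theta}{\rho_k^{(r)}}\Big]^++\log\Big[1,\frac{4n\|b_k^{(r)}\|}{K\theta}\Big]^+ .
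$$
The result to be proved is the following.

**Theorem A** ([1, Theorem 8]). *In the $r$-th setup, for $\theta\in(0,1]$ and $nK\ge2$,*
$$
\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]\le\mathcal O\Bigg(\sqrt{\frac1{nK}\sum_{k=1}^K\Gamma_k}\Bigg).
$$

We have made two conventions of [1] explicit. The normalization $\|W_k\|\le1$ is used in the proof there and is stated in [2, Theorem 5]. The condition $nK\ge2$ keeps $\log(nK)$ positive.

Neither convention can be dropped. Take $K=M=1$, $a_1=0$ and $d>n$, with features uniform on the sphere of radius $\rho$ and independent fair labels. An unconstrained model can attain $\hat L=0$ and $L=1/2$, while $\Gamma_1\to0$ as $\rho\to0$. If $n=\rho=1$, the unit vector $Y_{1,1}X_{1,1}$ attains the same risks, while $\Gamma_1=0$.

## III. Generalization bounds by counting

### A. In-expectation bound

On $n$ given points, every vector of the unit ball can be imitated by a member of a short list.

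**Lemma 1.** *Let $\gamma>0$, and let $x_1,\dots,x_n\in\mathbb R^d$ have norm at most $R$. There is a set $\mathcal V\subset\mathbb R^d$ of size at most $(2n+1)^{R^2/\gamma^2}$ such that every $w$ with $\|w\|\le1$ has some $v\in\mathcal V$ satisfying*
$$
|\langle w-v,x_i\rangle|\le\gamma\quad\text{for all } i\in[n].
$$

The lemma is proved in Appendix A. It yields our main bound, which is proved in Appendix B.

**Theorem 1.** *Let $\mu_1,\dots,\mu_K$ be arbitrary, and let $b_k\in\mathbb R^d$ and $\rho_k\ge0$ satisfy*
$$
\mathbb E\max_{i\in[n]}\|X_{k,i}-b_k\|^2\le\rho_k^2 .\tag{1}
$$
*Then*
$$
\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]\le\sqrt{\frac{2E}{n}},
$$
*where $E=\frac1K\sum_kE_k$ and*
$$
E_k=36\Big(\frac{\rho_k}{K\theta}\Big)^2\log(2n+1)+\log\Big(1+2\Big\lfloor\frac{3\|b_k\|}{K\theta}\Big\rfloor\Big).\tag{2}
$$

The idea is as follows. Since the server divides $W_k$ by $K$, the margin can absorb an error of $K\theta/2$ in
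$$
\langle W_k,x\rangle=\langle W_k,x-b_k\rangle+\langle W_k,b_k\rangle .
$$
We approximate the first term by Lemma 1 and round the second. The two terms of (2) bound the logarithms of the numbers of possible outcomes.

### B. Generalization bound for the $r$-th setup

**Corollary 1.** *Theorem A holds. More precisely, in the $r$-th setup, for $\theta>0$ and $nK\ge2$,*
$$
\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]\le15\sqrt{\frac1{nK}\sum_{k=1}^K\Gamma_k}.
$$

The proof, in Appendix C, compares (2) with $\Gamma_k$ term by term. It also shows that one may delete from $\Gamma_k$ both the factor $\log[3,K\theta/\rho_k^{(r)}]^+$ and the $n$ inside the last logarithm.

### C. D-SVM with unbounded data support

Condition (1) concerns only the radius of a sample, so it also covers the unbounded model of [1, Theorem 10].

**Corollary 2.** *In the $r$-th setup, suppose instead that under $\nu_m$ the distance $\|X-a_m\|$ is distributed as $\sigma|g|$, where $\sigma>0$ and $g\sim\mathcal N(0,1)$. Let $nK\ge2$ and $\tilde\rho_k=D_{k,r}+\sigma\sqrt{\log(nK)}$. Then $\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]$ is at most*
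$$
36\sqrt{\frac1{nK}\sum_{k=1}^K\bigg(\Big(\frac{\tilde\rho_k}{K\theta}\Big)^2\log(nK)\log\Big[3,\frac{K\theta}{\sigma}\Big]^++\log\Big[1,\frac{4n\|b_k^{(r)}\|}{K\theta}\Big]^+\bigg)} .
$$

The proof is in Appendix D.

## IV. Improved generalization bounds

### A. Bound in terms of Jensen–Shannon divergence

Let $h_b$ be the binary entropy function. Following [1], set
$$
h_D(p,q)=2h_b\Big(\frac{p+q}2\Big)-h_b(p)-h_b(q),\qquad h_D^{-1}(y\mid q)=\sup\{p\in[0,1]:h_D(p,q)\le y\}.
$$
The count behind Theorem 1 also gives a faster rate when the empirical risk is small.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$
\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]\le h_D^{-1}\Big(\frac{2E}n\,\Big|\,\hat L\Big)-\hat L .
$$
*In particular, if $\hat L=0$ then $L\le 2E/(n\log2)$.*

This is a counterpart of [1, Theorem 9], without the separate $\log n$ term and the corrections of order $1/(nK\sqrt K)$ that appear there. It is proved in Appendix E.

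### B. Bound without logarithms

The logarithms come from counting. They can be removed by using the Sudakov–Fernique inequality instead.

**Theorem 3.** *Let $b_k\in\mathbb R^d$ be arbitrary, and suppose that $s_k^2=\mathbb E\|X_{k,1}-b_k\|^2$ is finite for every $k$. Then*
$$
\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]\le\frac1{K\sqrt n}\sum_{k=1}^K\Big(\frac{8s_k}{K\theta}+3\cdot\mathbf 1\{\|b_k\|>K\theta/3\}\Big).
$$

The proof, in Appendix F, controls the offset by a Brownian motion run for time at most $n$.

## V. Effect of data heterogeneity on generalization

### A. Comparison

In the $r$-th setup, the first term of (2) is proportional to $(\rho+D_{k,r})^2$. It is smallest in the most heterogeneous case $r=1$, as found in [1].

Theorem 3 gives a similar comparison for arbitrary distributions. Let the features of the pooled distribution $\frac1K\sum_k\mu_k$ have mean $b$ and total variance $s^2=\mathbb E\|X-b\|^2$. Take $b_k=\mathbb EX_{k,1}$, and measure heterogeneity by $\kappa^2=\frac1K\sum_k\|b_k-b\|^2$. The law of total variance gives $\frac1K\sum_ks_k^2=s^2-\kappa^2$. By Cauchy–Schwarz,
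$$
\mathbb E[\operatorname{gen}_\theta(S_{[K]},\overline W)]\le\frac1{\sqrt n}\Big(\frac{8\sqrt{s^2-\kappa^2}}{K\theta}+3\Big).
$$
For a fixed pooled distribution, this bound decreases as $\kappa$ grows.

### B. Discussion

These comparisons, like the theoretical ones in [1], are between upper bounds. They do not show that the actual generalization error decreases with heterogeneity. Nor do they order the population risks, since heterogeneity may increase $\hat L$.

# Appendices

The proofs follow the order of the statements.

- Appendices A–C prove Lemma 1, Theorem 1 and Corollary 1. Together they form the proof of Theorem A.
- Appendices D–F prove Corollary 2, Theorem 2 and Theorem 3.

## A. Proof of Lemma 1

If $R=0$, take $\mathcal V=\{0\}$. Otherwise put $\eta=\gamma/R^2$ and $N=\lfloor R^2/\gamma^2\rfloor$. Let $\mathcal V$ consist of all sums of $N$ terms from $\{0,\pm\eta x_1,\dots,\pm\eta x_n\}$, with repetition allowed. Then $|\mathcal V|\le(2n+1)^N$.

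Given $w$, start from $v=0$. While some $u\in\{\pm x_1,\dots,\pm x_n\}$ has $\langle w-v,u\rangle>\gamma$, take the first such $u$ and replace $v$ by $v+\eta u$. At each step,
$$
\|w-v-\eta u\|^2\le\|w-v\|^2-2\eta\gamma+\eta^2R^2=\|w-v\|^2-\frac{\gamma^2}{R^2}.
$$
Since $\|w\|^2\le1$, the procedure stops after at most $N$ steps. The final $v$ lies in $\mathcal V$ and has the required property. ∎

## B. Proof of Theorem 1

Fix $k$. By concavity of the square root, it suffices to show that $L_k-\hat L_k\le\sqrt{2E_k/n}$.

For $i\in[n]$, draw samples $U_i=(X_i,Y_i)$ and $U_i'$ from $\mu_k$, and a uniform sign $J_i$. All of these are independent of each other and of the other clients. Let the $i$-th training sample of client $k$ be $U_i$ if $J_i=-1$, and $U_i'$ if $J_i=+1$. For every value of $\mathbf J=(J_1,\dots,J_n)$, the datasets and models have their original joint law. Moreover, $\mathbf J$ is independent of
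$$
G=\big(U_1,\dots,U_n,\,(W_j)_{j\ne k}\big).
$$

**a) Quantizing the local model.** Put $\gamma=K\theta/6$ and $R=\max_i\|X_i-b_k\|$. Apply Lemma 1 to the points $X_i-b_k$, and let $V\in\mathcal V$ be the approximation of $W_k$. Let $T$ be $\langle W_k,b_k\rangle$ rounded toward zero to a multiple of $2\gamma$. Define
$$
F_i=\frac1K\Big(\sum_{j\ne k}\langle W_j,X_i\rangle+\langle V,X_i-b_k\rangle+T\Big),\qquad B_i=\begin{cases}+1,&Y_iF_i<\theta/2,\\-1,&\text{otherwise.}\end{cases}
$$
Then $|F_i-\langle\overline W,X_i\rangle|\le(\gamma+2\gamma)/K=\theta/2$, and therefore
$$
\ell_0(U_i,\overline W)\le\mathbf 1\{B_i=1\}\le\ell_\theta(U_i,\overline W).\tag{3}
$$
Given $J_i=+1$, the point $U_i$ is independent of $\overline W$. Given $J_i=-1$, it is the $i$-th training sample. Hence (3) gives
$$
\mathbb P(B_i=1\mid J_i=+1)\ge L_k,\qquad \frac1n\sum_{i=1}^n\mathbb P(B_i=1\mid J_i=-1)\le\hat L_k .\tag{4}
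$$
Since $\mathbb E[J_iB_i]=\mathbb P(B_i=1\mid J_i=+1)-\mathbb P(B_i=1\mid J_i=-1)$, the vector $\mathbf B=(B_1,\dots,B_n)$ satisfies
$$
n(L_k-\hat L_k)\le\mathbb E\langle\mathbf J,\mathbf B\rangle .\tag{5}
$$

**b) Counting the patterns.** The set $\mathcal V$ is determined by $G$, and $\mathbf B$ is determined by $(G,V,T)$. Since $|T|\le\|b_k\|$, there are at most $1+2\lfloor\|b_k\|/(2\gamma)\rfloor$ values of $T$. Thus $\mathbf B$ lies in a set $\mathcal C\subseteq\{-1,+1\}^n$ determined by $G$. By (1),
$$
\mathbb E\log|\mathcal C|\le\frac{\mathbb E R^2}{\gamma^2}\log(2n+1)+\log\Big(1+2\Big\lfloor\frac{\|b_k\|}{2\gamma}\Big\rfloor\Big)\le E_k .\tag{6}
$$

**c) Bounding the correlation.** For every $\lambda>0$, Jensen's inequality and the independence of $\mathbf J$ and $G$ give
$$
e^{\lambda\mathbb E[\langle\mathbf J,\mathbf B\rangle\mid G]}\le\sum_{c\in\mathcal C}\mathbb E\big[e^{\lambda\langle\mathbf J,c\rangle}\mid G\big]=|\mathcal C|\cosh^n\lambda\le|\mathcal C|\,e^{n\lambda^2/2}.
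$$
Taking logarithms and optimizing over $\lambda$, we get
$$
\mathbb E[\langle\mathbf J,\mathbf B\rangle\mid G]\le\sqrt{2n\log|\mathcal C|}.\tag{7}
$$
By (5)–(7) and Jensen's inequality, $n(L_k-\hat L_k)\le\sqrt{2nE_k}$. ∎

## C. Proof of Corollary 1

The point $b_k=b_k^{(r)}$ is a convex combination of the $a_m$ with $m\in\mathcal M_k$, so it lies within $D_{k,r}$ of each of them. Hence (1) holds with $\rho_k=\rho_k^{(r)}$. We compare the two terms of (2) with those of $\Gamma_k$.

- Since $nK\ge2$, we have $\log(2n+1)\le3\log(nK)$. Also $\log[3,\cdot\,]^+\ge1$.
- Let $\beta=3\|b_k\|/(K\theta)$. If $\beta<1$, the second term of (2) vanishes. If $\beta\ge1$, then $1+2\lfloor\beta\rfloor\le3\beta\le(4\beta/3)^4$. In both cases the term is at most $4\log[1,4\|b_k\|/(K\theta)]^+$.

Thus $E_k\le108\,\Gamma_k$. The claim follows from Theorem 1, because $\sqrt{216}<15$. ∎

## D. Proof of Corollary 2

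With $b_k=b_k^{(r)}$, we can write $\|X_{k,i}-b_k\|\le D_{k,r}+\sigma|g_i|$ for standard Gaussian variables $g_i$. Since $\mathbb Ee^{g_i^2/4}=\sqrt2$, Jensen's inequality gives
$$
\mathbb E\max_ig_i^2\le4\log\sum_i\mathbb Ee^{g_i^2/4}=4\log(\sqrt2\,n)\le6\log(nK).
$$
By the triangle inequality in $L^2$, (1) holds with $\rho_k=\sqrt6\,\tilde\rho_k$. The two comparisons in Appendix C now give the claim with constant $\sqrt{6\cdot216}=36$. ∎

## E. Proof of Theorem 2

Carry out the construction of Appendix B for each client, and add the index $k$ to its variables. Since $\mathbf J_k$ is independent of $G_k$, (6) gives
$$
n\log2-H(\mathbf J_k\mid\mathbf B_k,G_k)=I(\mathbf J_k;\mathbf B_k\mid G_k)\le H(\mathbf B_k\mid G_k)\le E_k .
$$
Let $(J,B)=(J_{k,i},B_{k,i})$, where $(k,i)$ is an independent uniform element of $[K]\times[n]$. Conditioning reduces entropy and entropy is subadditive, so
$$
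H(J\mid B)\ge\frac1{nK}\sum_{k,i}H(J_{k,i}\mid B_{k,i})\ge\frac1{nK}\sum_kH(\mathbf J_k\mid\mathbf B_k,G_k)\ge\log2-\frac En .
$$
Put $p_\pm=\mathbb P(B=1\mid J=\pm1)$. Then $h_D(p_+,p_-)=2I(J;B)\le2E/n$. By (4), $p_+\ge L$ and $p_-\le\hat L$.

If $L\le\hat L$, the claim is immediate. Otherwise $p_-\le\hat L<L\le p_+$. For $p>q$, concavity of $h_b$ gives
$$
\partial_ph_D(p,q)=h_b'\big(\tfrac{p+q}2\big)-h_b'(p)\ge0,
$$
and likewise $\partial_qh_D(p,q)\le0$. Hence $h_D(L,\hat L)\le h_D(p_+,p_-)\le2E/n$, which is the first claim.

Finally, $\partial_ph_D(p,0)=\log\frac{2-p}{1-p}\ge\log2$. So $h_D(L,0)\ge L\log2$, which gives the second claim. ∎

## F. Proof of Theorem 3

Let $g_1,\dots,g_n$ be independent standard Gaussian variables, and let $\omega$ be an independent standard Brownian motion. We use three standard facts.

- *Symmetrization.* For i.i.d. $Z_i$ and a countable, uniformly bounded class of functions,
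$$\mathbb E\sup_f\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\le\sqrt{2\pi}\;\mathbb E\sup_f\sum_ig_if(Z_i).$$
This is symmetrization by random signs, which costs a factor $2$, followed by Jensen's inequality with $\mathbb E|g_i|=\sqrt{2/\pi}$.
- *Sudakov–Fernique* [13, Theorem 7.2.11]. If centered Gaussian processes on a countable set satisfy $\mathbb E(\xi_a-\xi_{a'})^2\le\mathbb E(\zeta_a-\zeta_{a'})^2$ for all $a,a'$, then $\mathbb E\sup\xi\le\mathbb E\sup\zeta$.
- *Reflection principle.* $\mathbb E\max_{0\le\tau\le n}\omega(\tau)=\sqrt{2n/\pi}$.

All processes below are continuous in their parameters, so suprema may be taken over countable dense sets.

**a) A surrogate loss.** Fix $k$ and condition on $(W_j)_{j\ne k}$. Let $\chi=\mathbf 1\{\|b_k\|>K\theta/3\}$. Set $\mathcal T=\mathbb R$ if $\chi=1$, and $\mathcal T=\{0\}$ otherwise. Let $\psi$ be truncation to $[-\frac12,\frac12]$. For $\|w\|\le1$ and $t\in\mathcal T$, define
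$$
f_{w,t}(x,y)=\psi\Big(\frac3{K\theta}\Big[\sum_{j\ne k}\langle W_j,x\rangle+\langle w,x-b_k\rangle\Big]+t-\frac32y\Big).
$$
Some $t\in\mathcal T$ lies within $1$ of $3\langle W_k,b_k\rangle/(K\theta)$. For this $t$ and every $z=(x,y)$, oddness of $\psi$ gives $yf_{W_k,t}(z)=\psi\big(\frac3\theta y\langle\overline W,x\rangle-\frac32+e\big)$ with $|e|\le1$. Hence
$$
\ell_0(z,\overline W)\le\tfrac12-yf_{W_k,t}(z)\le\ell_\theta(z,\overline W).
$$
Apply symmetrization to the functions $yf_{w,t}$ and absorb the labels into the $g_i$. This gives
$$
L_k-\hat L_k\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{w,t}\xi_{w,t},\qquad \xi_{w,t}=\sum_ig_if_{w,t}(Z_{k,i}).\tag{8}
$$

**b) Bounding the increments.** Condition also on $S_k$, and set
$$
\tau(w,t)=\sum_i\big(f_{w,t}(Z_{k,i})+\tfrac12\big)\in[0,n].
$$
Take $(w,t)$ and $(w',t')$ with $t\ge t'$, and write
$$
\Delta_i=f_{w,t}(Z_{k,i})-f_{w',t'}(Z_{k,i}),\qquad u_i=\frac3{K\theta}\langle w-w',X_{k,i}-b_k\rangle,\qquad \delta=\min(1,t-t').
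$$
The function $\psi$ is nondecreasing and $1$-Lipschitz, and its range has length $1$. Therefore:

- if $\Delta_i>0$, then $\Delta_i\le\min(1,u_i+t-t')\le|u_i|+\delta$;
- if $\Delta_i<0$, then $|\Delta_i|\le-u_i-(t-t')\le|u_i|-\delta$.

In all cases $\Delta_i^2\le|\Delta_i||u_i|+\delta\Delta_i$, and so $\Delta_i^2\le u_i^2+2\delta\Delta_i$. Summing over $i$ and using $0\le\delta\le\chi$, we obtain
$$
\sum_i\Delta_i^2\le\sum_iu_i^2+2\chi\,|\tau(w,t)-\tau(w',t')| .\tag{9}
$$

**c) Comparison.** The left side of (9) is the increment variance of $\xi$. The right side is the increment variance of
$$
\zeta_{w,t}=\frac3{K\theta}\Big\langle w,\sum_ig_i(X_{k,i}-b_k)\Big\rangle+\sqrt2\,\chi\,\omega(\tau(w,t)).
$$
Apply Sudakov–Fernique and then remove the conditioning. Since $\mathbb E\|\sum_ig_i(X_{k,i}-b_k)\|^2=ns_k^2$,
$$
\mathbb E\sup_{w,t}\xi_{w,t}\le\frac{3s_k\sqrt n}{K\theta}+2\chi\sqrt{\frac n\pi}.
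$$
Substitute this into (8), use $3\sqrt{2\pi}<8$ and $2\sqrt2<3$, and average over $k$. ∎
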